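# Revealing Labels by Erasing Moments from High-Dimensional Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic concept erasure edits a dataset until all classes share a mean and a covariance. It can backfire by making the labels easier to predict, and one might hope that a better eraser would not. We prove lower bounds on the label information revealed by **every** eraser, on the dataset it was fitted to.

Take $n$ Gaussian noise vectors in $\mathbb R^d$, with $d\ll n\ll d^2$, and assign them at random to a fixed number $k$ of equal classes. After exact quadratic erasure with relative squared distortion $D\in(0,1]$, the largest achievable minimum description length of the labels is $(D+o(1))\,n\log k$. Thus no eraser hides labels more cheaply than by deleting examples. For approximate erasure with vanishing distortion, the least possible leakage is a Shannon rate–distortion function. If the edited vectors are bounded and both the distortion and the normalized moment mismatch vanish, a quadratic ridge probe with its sign reversed predicts almost every label online.

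The impossibility results extend to each order $N\ge2$ when $n\ll d^N$, and to all datasets satisfying a deterministic spread condition. On Gaussian noise, exact quadratic erasure with distortion $d^{-a}$, $0<a<1/2$, stops revealing almost all label information at $n\asymp d^2\log d$.

## 1 Introduction

Concept erasure tries to make a label hard to learn while changing the data as little as possible. LEACE (Belrose et al., 2023) equalizes the class means. Quirke & Belrose (2025) introduced QLEACE, which also equalizes the covariances, and evaluated it by the prequential **minimum description length (MDL)** of the labels (Voita & Titov, 2020). They observed **backfiring**: some networks do better on the erased data than on the original. They attributed this to QLEACE's class-dependent maps, and proposed two alternatives, the label-free ALF-QLEACE and direct gradient-based editing of the dataset.

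In this work, we ask how well the best possible alternative could do. On high-dimensional noise, we find that the obstacle is moment matching itself. Equal class moments are a linear dependence among the tensors $x_i'^{\otimes 2}$ of the edited examples, and the coefficients of that dependence are the labels. To conceal it, an eraser must create many other dependences. Our main lemma shows that, to leading order, each one costs as much as deleting an example.

The closest earlier work concerns particular linear erasers. Johansson (2024) proved that after mean projection, a leave-one-out nearest-centroid classifier never has a positive margin. He also showed experimentally that labels can often be reconstructed, even from projected noise, especially when $d\gg n$. He left open a general explanation and the role of $n$ relative to $d$. Kaleem (2026) explains below-chance accuracy after in-sample LEACE by the opposite signals left in two halves of the data. Related effects are known as anti-learning (Kowalczyk & Chapelle, 2005) and arise in confound regression (Snoek et al., 2019). The information-theoretic limits of Basu Roy Chowdhury et al. (2025) concern populations, where these dependences between examples do not arise.

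Our bounds allow the eraser to be nonlinear, randomized, label-dependent and computationally unbounded. For quadratic erasure of Gaussian noise, we match the description-length bounds with constructions and locate the dataset size at which exact erasure stops revealing almost everything.

## 2 Decoding Labels via Moment Constraints

Fix $k\ge2$ classes and an order $N\ge2$. Limits are as $n,d\to\infty$, and $f\ll g$ means $f=o(g)$. Constants may depend on $k$ and $N$. Logarithms are natural, and $h$ is the binary entropy function.

A dataset $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ is scaled so that its examples have norm about one. Its labels $Z=(z_1,\dots,z_n)$ are always **balanced**, with $n/k$ examples per class. We encode them as unit vectors
$$y_i=\frac{e_{z_i}-\mathbf 1/k}{\sqrt{1-1/k}}\in\mathbb R^k,$$
which sum to zero and form the rows of a matrix $Y$.

An **eraser** is any map, possibly randomized, from $(X,Z)$ to an edited dataset $X'$ in $\mathbb R^d$. Let $\Psi$ and $\Phi$ be the matrices with columns $\psi_i=x_i^{\otimes N}$ and $\phi_i=x_i'^{\otimes N}$. The **distortion** $D$ and **residual** $\varepsilon$ are given by
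$$D=\frac1n\sum_i\|x_i'-x_i\|^2,\qquad \varepsilon^2=\frac{\|\Phi Y\|_F^2}{n}=\frac{n}{k(k-1)}\sum_{c=1}^k\|M_c-M\|^2.$$
Here $M_c$ and $M$ are the class-conditional and overall $N$th moments of $X'$. The edit is **exact** if all classes have equal moments through order $N$. Under cross-entropy, this is equivalent to no degree-$N$ polynomial beating the best constant predictor on the dataset (Quirke & Belrose, 2025, Section 2.1). It implies $\Phi Y=0$.

In the framework of Voita & Titov, a receiver holds the inputs and must be sent the labels. The least expected prequential codelength over all learners is $H(Z\mid X')$, which we call the **MDL**.

In the **noise model**, the $x_i$ are independent $\mathcal N(0,I/d)$ vectors and $Z$ is an independent, uniformly random balanced labeling. Before editing, the MDL is $n\log k-O(\log n)$ and $\mathbb E\varepsilon^2\to1$. So any drop in MDL is injected information, and $\varepsilon=1$ is the level of ordinary sampling noise.

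Our general bounds use only the following property of the data.

**Definition 2.1 (Spread).** For $0<\gamma\le1$, the dataset $X$ is **$\gamma$-spread** if $\frac1n\sum_i\|x_i\|^2\ge1-\gamma$ and, for every unit vector $u$, there is a set $J$ of indices with
$$\sum_{j\in J}\langle u,x_j\rangle^2\le1+\gamma,\qquad \sum_{j\notin J}\langle u,x_j\rangle^{2N}\le\gamma^N.$$

**Lemma 2.2 (Random Data Are Spread).** Let $x_i=B_i\xi_i/\sqrt d$ for deterministic matrices with $\|B_i\|_F^2=d$ and $\|B_i\|=O(1)$. Suppose all entries of the $\xi_i$ are independent, with mean zero, variance one and sub-Gaussian norm $O(1)$. If $n\ll d^N$, then $X$ is $o(1)$-spread with probability $1-o(1)$.

*Proof.* See Appendix A.1. ∎

This covers the noise model, uniform samples from a centered pixel cube, and classes with different covariances of equal trace. Our matching constructions use whitening.

**Lemma 2.3 (Whitening).** Let $g_1,\dots,g_m$ be independent $\mathcal N(0,I/d)$ vectors, $m\ge d+2$, with empirical mean $\bar g$ and covariance $\hat\Sigma$. The vectors $g_i'=(d\hat\Sigma)^{-1/2}(g_i-\bar g)$ have empirical mean $0$ and covariance $I/d$. Moreover,
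$$\mathbb E\|g_i'-g_i\|^2=O(d/m),\qquad \mathbb E\|g_i'\|^4\le1+2/d.$$

*Proof.* See Appendix A.2. ∎

### 2.1 Exact Erasure

Tensor products of randomly perturbed vectors are known to be robustly independent (Bhaskara et al., 2014). We need a rank bound for adversarial perturbations of constant size, with the sharp constant. The proof adapts the $\ell_p$ Lewis weights (Lewis, 1978; Cohen & Peng, 2015) to $p=2/N$, with a floor that absorbs small inner products.

**Lemma 2.4 (Rank Rigidity).** If $X$ is $\gamma$-spread, then every edit with distortion $D$ satisfies
$$\dim\ker\Phi\le(D+4\gamma)\,n.$$

*Proof.* Let $V\subseteq\mathbb R^n$ be the column space of $\Psi^T\Phi$, so $\dim V\le\operatorname{rank}\Phi$. For $w\in[\gamma,1+\gamma]^n$, let $P(w)$ be the orthogonal projector onto $\operatorname{diag}(w_j^{(1-N)/2})V$. The map $w\mapsto(\gamma+P(w)_{jj})_j$ is continuous and sends this cube to itself. By Brouwer's theorem it has a fixed point $w$, and
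$$\sum_jw_j\le\operatorname{rank}\Phi+\gamma n.\tag{1}$$
Every $q$ in the range of a projector $P$ satisfies $q_j^2\le P_{jj}\|q\|^2$. Since $P(w)_{jj}\le w_j$, we obtain
$$\frac{v_j^2}{w_j^N}\le\sum_lw_l^{1-N}v_l^2\qquad\text{for all }v\in V\text{ and all }j.\tag{2}$$

Fix $i$ with $x_i'\ne0$. Put $u=x_i'/\|x_i'\|$, $b_j=\langle u,x_j\rangle^2$ and $t=\max_jb_j/w_j$. The vector with entries $\langle u,x_j\rangle^N$ belongs to $V$. Apply (2) to it, and split the sum using the set $J$ of Definition 2.1:
$$t^N\le\sum_{l\in J}\Big(\frac{b_l}{w_l}\Big)^{N-1}b_l+\gamma^{1-N}\sum_{l\notin J}b_l^N\le(1+\gamma)t^{N-1}+\gamma.$$
Hence $t\le1+2\gamma$. Because $x_i'$ is a multiple of $u$,
$$\|x_i'-x_i\|^2\ge\|x_i\|^2-b_i\ge\|x_i\|^2-(1+2\gamma)w_i.$$
The resulting bound also holds when $x_i'=0$. Summing over $i$ and using (1),
$$(1+2\gamma)(\operatorname{rank}\Phi+\gamma n)\ge(1-\gamma-D)n.$$
This gives $\operatorname{rank}\Phi\ge(1-D-4\gamma)n$. ∎

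**Theorem 2.5 (Description Length after Exact Erasure).**

(a) Let $X$ be $\gamma$-spread, with any balanced labels, and let $X'$ be any exact edit with distortion $D$. There is a prequential code for the labels of length at most $(D+4\gamma)\,n\log k$, in any order of presentation. It is computed from $X'$ by linear algebra.

(b) In the noise model with $N=2$ and $d\ll n\ll d^2$, fix $D\in(0,1]$. The supremum of the MDL over exact erasers with expected distortion at most $D$ is
$$(D+o(1))\,n\log k.$$

*Proof.* (a) The receiver computes $\ker\Phi$ as the null space of the $n\times n$ matrix $(\langle x_i',x_j'\rangle^N)$. Call an index $t$ *free* if the functional $v\mapsto v_t$ on $\ker\Phi$ is not a linear combination of the earlier coordinate functionals. There are exactly $\dim\ker\Phi$ free indices, and we spend $\log k$ on each.

At any other index, the receiver knows a relation $v_t=\sum_{j<t}c_jv_j$ valid on $\ker\Phi$. The columns of $Y$ lie in $\ker\Phi$, so $y_t=\sum_{j<t}c_jy_j$, and this label costs nothing. Lemma 2.4 gives the bound. (This is the usual "knows what it knows" learner for linear functions; see Li et al., 2008.)

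(b) The same code shows $H(Z\mid X')\le\mathbb E[\dim\ker\Phi]\log k$. Lemmas 2.2 and 2.4 give the upper bound.

For the lower bound, fix $0<D'<D$. In each class, replace $\lfloor D'n/k\rfloor$ uniformly chosen examples by zero and whiten the rest. This edit is exact, and has expected distortion $D'+o(1)$ by Lemma 2.3. Condition on $X$, the deleted set, and the labels outside it. These determine $X'$, and leave the deleted labels uniform among balanced labelings. So the MDL is at least $(D'-o(1))n\log k$. Let $D'\uparrow D$. ∎

### 2.2 Approximate Erasure

An iterative eraser does not match moments exactly, and an arbitrarily small mismatch can make $\ker\Phi$ trivial. We now determine how much a mismatch can help.

Let $z$ be one uniformly random label, with encoding $y$. Define
$$H_k(u)=\sup\Big\{H(z\mid U):\ \mathbb E\|y-\mathbb E[y\mid U]\|^2\le u\Big\},$$
where $U$ ranges over all side information. Then $\log k-H_k(u)$ is the rate–distortion function of $y$ under squared error (Shannon, 1959).

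The function $H_k$ is nondecreasing, and is concave by mixing choices of $U$. By Fano's inequality it tends to $0$ at $0$, so it is continuous. For $u\le1$, Pinsker's inequality gives $H_k(u)\le\log k-(1-u)/2$. For two classes,
$$H_2(u)=h\Big(\frac{1-\sqrt{1-u}}2\Big).$$
This follows from Jensen's inequality, because $\log2-h(\frac{1-m}2)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}$ is convex in $m^2$.

**Lemma 2.6 (Near-Isometry).** Let $X$ be $\gamma$-spread, let $X'$ have distortion $D$, and fix $R$. There are numbers $\delta_i\ge0$ with $\sum_i\delta_i\le C_R(D+\gamma)n$ and the following property. If $\|x_i'\|\le R$ for all $i$ in a set $T$, then the $|T|$ singular values of the column submatrix $\Phi_T$ satisfy
$$\sum_l(\sigma_l-1)^2\le\sum_{i\in T}\delta_i.$$

*Proof.* See Appendix A.3. ∎

**Theorem 2.7 (Description Length after Approximate Erasure).** Fix $u\in[0,1]$.

(a) Let $(X,Z)$ have any law under which $Z$ is balanced and $X$ is $o(1)$-spread with probability $1-o(1)$. Every eraser with $\mathbb ED=o(1)$ and $\mathbb E\varepsilon^2\le u+o(1)$ has MDL at most $(H_k(u)+o(1))\,n$.

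(b) In the noise model with $N=2$ and $d\ll n\ll d^2$, some such eraser has MDL at least $(H_k(u)-o(1))\,n$.

For example, with two classes, merely halving the sampling noise ($u=1/4$) injects about 65% of the label bits.

*Proof.* (a) Fix $\eta\in(0,1)$. Let $P$ project onto the eigenvectors of $\Phi^T\Phi$ with eigenvalue below $(1-\eta)^2$, and let $r$ be its rank. Both are functions of $X'$.

Suppose $X$ is $\gamma$-spread. The set $T=\{i:\|x_i'-x_i\|\le1\}$ omits at most $Dn$ indices. On $T$ we have $\|x_i'\|\le3$, since spread data have $\|x_i\|^2\le2$. Lemma 2.6 and eigenvalue interlacing give $r\le Dn+C(D+\gamma)n/\eta^2$. Thus $\mathbb Er=o(n)$.

The matrix $PY$ lies in a ball of radius $\sqrt n$ in a space of dimension $rk$. Choose an $\eta\sqrt n$-net of this ball with at most $(3/\eta)^{rk}$ points, and let $Q$ be the net point nearest $PY$. Then $H(Q\mid X')=o(n)$. Since $\|(I-P)Y\|_F\le\|\Phi Y\|_F/(1-\eta)$,
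$$\frac1n\mathbb E\|Y-Q\|_F^2\le\Big(\frac{\sqrt u}{1-\eta}+\eta\Big)^2+o(1)=:u'.$$
Let $\iota$ be an independent uniform index. The label $z_\iota$ is uniform, and row $\iota$ of $Q$ estimates $y_\iota$ with mean squared error at most $u'$. Therefore
$$H(Z\mid X')\le H(Q\mid X')+nH(z_\iota\mid Q,\iota)\le o(n)+nH_k(u').$$
Let $\eta\downarrow0$.

(b) The eraser will erase a noisy copy of the label. Choose a nearly optimal $U$ in the definition of $H_k(u)$. We may take it to have finitely many values, because finely quantizing the posterior of $z$ changes both the entropy and the squared error arbitrarily little.

Split each class $c$ uniformly at random into parts of sizes $n\Pr(z=c,U=g)+O(1)$. Merge the parts with the same $g$ into a group $G_g$, and whiten each group. The expected distortion is $o(1)$. Given $X$ and the groups, $X'$ is determined and the labels are uniformly permuted within each group. So the MDL is at least $nH(z\mid U)-o(n)$.

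Put $a_i=x_i'x_i'^T-I/d$, viewed as a vector. The $a_i$ sum to zero in each group, and $\Phi Y=\sum_ia_iy_i^T$ because $\sum_iy_i=0$. Averaging over the independent permutations gives
$$\mathbb E\|\Phi Y\|_F^2=\sum_g\frac1{|G_g|-1}\,\mathbb E\Big[\sum_{i\in G_g}\|a_i\|^2\Big]\sum_{i\in G_g}\|y_i-\bar y_g\|^2,$$
where $\bar y_g$ is the group's mean label vector. In each group $\sum\|a_i\|^2\le\sum\|x_i'\|^4$. Lemma 2.3 now gives $\mathbb E\varepsilon^2\le\mathbb E\|y-\mathbb E[y\mid U]\|^2+o(1)$. Let the approximation errors in the choice of $U$ tend to zero sufficiently slowly. ∎

### 2.3 Ridge Probes

The decoders above inspect all the edited inputs in advance. An ordinary probe can exploit the leak without doing so.

Present the examples in uniformly random order and renumber them accordingly. Let $W_t$ minimize $\sum_{j\le t}\|y_j-W^T\phi_j\|^2+\|W\|_F^2$. The prediction for the next, unseen example is $\hat y_t=W_{t-1}^T\phi_t$.

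**Theorem 2.8 (Universal Learning Curve).** Let $X$ be $\gamma$-spread, with any balanced labels. Let $X'$ have distortion $D$, residual $\varepsilon$, and $\max_i\|x_i'\|\le R$. Then
$$\frac1n\sum_{t=1}^n\mathbb E\Big\|\hat y_t+\frac t{2n-t}\,y_t\Big\|^2\le C_R\Big(D+\gamma+\varepsilon+\frac1n\Big).$$
In particular, if $R$ is fixed and $D+\gamma+\varepsilon\to0$, then guessing the class with the **lowest** score makes $o(n)$ mistakes in expectation.

This is consistent with the guarantee of moment matching, which concerns the convex loss of a single polynomial on the whole dataset, including its training examples.

*Proof.* Constants may depend on $R$. Put $\delta=D+\gamma$ and $r_t=y_t-\hat y_t$. Let $\Phi_t,Y_t$ contain the first $t$ examples, and define
$$A_t=(I+\Phi_t^T\Phi_t)^{-1},\qquad s_t=1/(A_t)_{tt},\qquad L_t=\operatorname{tr}(Y_t^TA_tY_t),\qquad L_0=0.$$
Then $1\le s_t\le1+R^{2N}$ and $0\le L_t\le t$.

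*Moments of $s_t$.* Let $\sigma_l$ be the singular values of $\Phi_t$. Lemma 2.6 gives $\frac1t\mathbb E\sum_l(\sigma_l-1)^2=O(\delta)$. By exchangeability,
$$\mathbb E\Big(\frac1{s_t}-\frac12\Big)^2\le\frac1t\mathbb E\|A_t-I/2\|_F^2=O(\delta),\qquad \mathbb E\frac1{s_t}=\frac1t\mathbb E\sum_l\frac1{1+\sigma_l^2}.$$
Hence $\mathbb E(s_t-2)^2=O(\delta)$. Set $\kappa=\frac1n\sum_i\|\phi_i\|^2-1=O(1)$, and use the identity
$$\frac1s=\frac12-\frac{s-2}4+\frac{(s-2)^2}{4s}.$$
Apply it first at $s=1+\sigma_l^2$, where the last term is at most $(\sigma_l-1)^2/2$, and then at $s=s_t$. We obtain
$$\mathbb E\frac1{s_t}=\frac12-\frac\kappa4+O(\delta),\qquad \mathbb Es_t=2+\kappa+O(\delta).\tag{3}$$

*Two formulas for the error.* Block inversion shows that the last row of $A_tY_t$ is $r_t^T/s_t$, and that $L_t-L_{t-1}=\|r_t\|^2/s_t$. Exchanging example $t$ with the earlier examples gives
$$t\,\mathbb E\frac{\langle y_t,r_t\rangle}{s_t}=\mathbb EL_t.\tag{4}$$
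Next, $W_t=\Phi_tA_tY_t$, so $\langle W_t,\Phi_tY_t\rangle=t-L_t$ and $\|W_t\|_F\le\sqrt t/2$. Given the first $t-1$ examples, $\phi_ty_t^T$ has mean $(\Phi Y-\Phi_{t-1}Y_{t-1})/(n-t+1)$. Since $\|\Phi Y\|_F=\varepsilon\sqrt n$,
$$(n-t+1)\,\mathbb E\langle y_t,r_t\rangle=n-\mathbb EL_{t-1}+O(\varepsilon n).\tag{5}$$

*Completing the square.* We weight (4) and (5) so that the unknown $L_t$ cancel. Let
$$\theta_t=\frac{2n}{(2n-t)^2},\qquad a_t=(n-t+1)\theta_{t-1},\qquad b_t=t\theta_t,\qquad c_t=a_ts_t+b_t.$$
Expanding,
$$\sum_t\mathbb E\frac{\|r_t-c_ty_t\|^2}{s_t}=\mathbb EL_n-2\sum_t\mathbb E\frac{c_t\langle y_t,r_t\rangle}{s_t}+\sum_t\mathbb E\frac{c_t^2}{s_t}.\tag{6}$$
We have $\sum_t\theta_{t-1}=1+O(1/n)$. By (4) and (5), the middle sum telescopes to
$$n\sum_t\theta_{t-1}+\theta_n\mathbb EL_n+O(\varepsilon n)=n+O(1+\varepsilon n).$$
By (3), with $\beta=t/n$,
$$\mathbb E\frac{c_t^2}{s_t}=\frac{(2a_t+b_t)^2}2+\kappa\Big(a_t^2-\frac{b_t^2}4\Big)+O(\delta)=\frac2{(2-\beta)^2}+\kappa\frac{2-3\beta}{(2-\beta)^3}+O\Big(\delta+\frac1n\Big).$$
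The two functions of $\beta$ integrate over $[0,1]$ to $1$ and $0$. So the last sum in (6) is $n+O(1+\delta n)$. As $L_n\le n$, the left side of (6) is $O(1+\delta n+\varepsilon n)$.

Finally, $s_t$ is bounded and $c_t=\frac2{2-\beta}+O(|s_t-2|+1/n)$. The claimed inequality follows from $r_t-\frac2{2-\beta}y_t=-(\hat y_t+\frac t{2n-t}y_t)$.

A wrong guess at a time $t\ge\eta n$ forces $\|\hat y_t+\frac t{2n-t}y_t\|^2\ge\eta^2/8$. So there are at most $\eta n+o(n)$ expected mistakes, for every $\eta>0$. ∎

### 2.4 Larger Datasets

A large enough dataset can be erased safely. The transition comes a logarithmic factor after the number of examples passes the number of quadratic features.

**Theorem 2.9 (Sample-Size Threshold).** Consider the noise model with $N=2$, and fix $a\in(0,1/2)$.

(a) If $n\le\frac a{200}\,d^2\log d$, every exact eraser with expected distortion at most $d^{-a}$ has MDL $o(n)$.

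(b) If $n\ge d^2$, some exact eraser has expected distortion $O(d^{-1/2})$ and MDL at least $n\log k-O(d^2\log n)$. This is $(1-o(1))\,n\log k$ when $n\gg d^2\log d$.

*Proof.* See Appendices A.4 and A.5. ∎

## 3 Results for Existing Erasers

**Linear Erasure (LEACE).** When $n\gg d$, the matrix of linear features already has nullity $(1-o(1))n$, so the rank argument gives nothing. In the range $d\ll n\ll d^2$, it applies to quadratic erasure but not to linear erasure.

**QLEACE.** QLEACE is the least-distortion exact quadratic eraser, so it costs no more than whitening each class. In the noise model with $d\ll n\ll d^2$, its expected distortion is $O(d/n)$. Theorem 2.5 then shows that it reduces the MDL from about $n\log k$ to $o(n)$. Gaussian data have full support, so this mechanism differs from the deformation of the pixel cube described by Quirke & Belrose.

**Gradient-Based Erasure.** Quirke & Belrose saw no backfiring with this method in their networks. Suppose it is run on $n\ll d^2$ uniformly random images with balanced labels and achieves its goals, $D\to0$ and $\varepsilon\to0$. Its outputs stay in the pixel cube, so Theorem 2.8 applies with $R=\sqrt3$. The reversed quadratic probe then has online accuracy tending to 100%.

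**ALF-QLEACE.** A fixed label-free map cannot add label information to a fresh example. The map is, however, fitted using labels, so Theorem 2.7 applies to its fitting set. In the noise model with $n\ll d^2$, any variant reaching $\mathbb E\varepsilon^2\le u<1$ at vanishing distortion injects at least $(1-u)/2-o(1)$ nats per example.

## 4 Conclusion

On Gaussian noise with $d\ll n\ll d^2$, no exact quadratic eraser hides asymptotically more label information than one that deletes some examples and whitens the rest. At vanishing distortion, no approximate eraser does better than erasing a noisy label.

These results concern the dataset whose moments were matched, and not fresh data passed through a separately fitted map. Raw natural images concentrate their variance in a few directions and need not be spread with small $\gamma$. We have run no experiments, and do not claim that the networks of Quirke & Belrose use this mechanism. The bounds in Theorems 2.7(a) and 2.9(a) are information-theoretic and come with no efficiency guarantee.

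## Impact Statement

Matching the moments of a sensitive attribute before releasing a dataset can disclose that attribute, even when the original features were independent of it. Fitting a label-free eraser on separate data avoids this particular leak.

## A Remaining proofs

### A.1 Random data are spread

We use Theorem 2.1 of Rudelson & Vershynin (2013). If $\xi$ has independent, centered, unit-variance, uniformly sub-Gaussian entries, then
$$\Pr\big(\big|\|A\xi\|-\|A\|_F\big|>t\big)\le2e^{-ct^2/\|A\|^2}.$$
For a unit vector $v\in\mathbb R^n$, the matrix $A=[v_1B_1,\dots,v_nB_n]$ has $\|A\|_F^2=d$ and $\|A\|=O(1)$. So $\|\sum_jv_jx_j\|$ differs from $1$ by more than $t$ with probability at most $2e^{-c'dt^2}$.

There are at most $(en/s)^s$ sets $J$ of size $s$. The unit sphere of $\mathbb R^J$ has a $1/4$-net of size at most $9^s$, on which the quadratic form of any symmetric matrix reaches half its norm in absolute value. Put $t_s=C\sqrt{(s\log(en/s)+\log d)/d}$, and let $X_J$ have columns $x_j$, $j\in J$. A union bound shows that, with probability $1-o(1)$,
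$$\|X_J^TX_J-I\|\le4t_s+2t_s^2\qquad\text{for all }s\text{ and all }|J|=s.$$

Taking $s=1$ gives $\|x_i\|^2=1+o(1)$ uniformly in $i$. Given a unit vector $u$, sort the numbers $\langle u,x_j\rangle^2$ as $b_{(1)}\ge b_{(2)}\ge\cdots$. The largest $\min(n,\lfloor\sqrt d\rfloor)$ of them sum to at most $1+o(1)$. Also $b_{(s)}\le(1+4t_s+2t_s^2)/s\le C(1/s+\log(en/s)/d)$. Since $\sum_{s\le n}\log^N(en/s)=O(n)$,
$$\sum_{s>\sqrt d}b_{(s)}^N=O\big(d^{(1-N)/2}+n/d^N\big)=o(1).\qquad∎$$

### A.2 Whitening

The moment identities are immediate. The average squared edit is
$$\|\bar g\|^2+\|\hat\Sigma^{1/2}-I/\sqrt d\|_F^2\le\|\bar g\|^2+d\,\|\hat\Sigma-I/d\|_F^2.$$
Here $\mathbb E\|\bar g\|^2=1/m$, and each entry of $\hat\Sigma-I/d$ has second moment $O(1/(md^2))$. This gives the first bound, by exchangeability.

The columns of the centered $m\times d$ data matrix span a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$. If $\Pi$ projects onto it, then $\|g_i'\|^2=\frac md\Pi_{ii}$. This has the law of $\frac{m-1}d\operatorname{Beta}(\frac d2,\frac{m-1-d}2)$, whose second moment is $\frac{d+2}d\cdot\frac{m-1}{m+1}$. ∎

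### A.3 Near-isometry

Put $\ell_i=\|x_i\|^2$. For $x_i\ne0$, apply Definition 2.1 with $u=x_i/\|x_i\|$. If $i\in J$ then $\ell_i\le1+\gamma$, and otherwise $\ell_i\le\gamma$. So the numbers $a_i=1+\gamma-\ell_i$ lie in $[0,2]$, and they sum to at most $2\gamma n$.

Row $i$ of $\Psi^T\Psi-I$ has squared norm
$$(\ell_i^N-1)^2+\ell_i^N\sum_{j\ne i}\langle u,x_j\rangle^{2N},$$
which is always $O(1)$. If $i\in J$, the sum is at most $a_i^N+\gamma^N$, so the squared norm is $O(a_i+\gamma)$. If $i\notin J$ or $x_i=0$, the same bound holds because $a_i\ge1$. Therefore $\|\Psi^T\Psi-I\|_F^2=O(\gamma n)$.

Pad $\Psi$ and $\Phi$ with zero rows if necessary. The polar decomposition of $\Psi$ gives a matrix $\Omega$ with orthonormal columns $\omega_i$ and $\|\Psi-\Omega\|_F^2\le\|\Psi^T\Psi-I\|_F^2$. Let $L$ be a Lipschitz constant of $x\mapsto x^{\otimes N}$ on the ball of radius $\max(R,2)$, and set
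$$\delta_i=2L^2\|x_i'-x_i\|^2+2\|\psi_i-\omega_i\|^2.$$
These sum to $O((D+\gamma)n)$. Since $\langle\Phi_T,\Omega_T\rangle\le\sum_l\sigma_l$,
$$\sum_l(\sigma_l-1)^2\le\|\Phi_T-\Omega_T\|_F^2\le\sum_{i\in T}\delta_i.\qquad∎$$

### A.4 Below the threshold

For $n\le d^{3/2}$, use Lemma 2.2 and Theorem 2.5(a). Otherwise, fix $\alpha\in(0,1/(2k))$ and put $\tau=d^{-a/8}$.

We first show that, with probability $1-o(1)$,
$$\|\Psi v\|>3\tau\sqrt n\quad\text{for every }v\in\{0,\pm1\}^n\text{ with at least }\alpha n\text{ nonzero entries}.\tag{7}$$
This is a first-moment argument of the kind used for Gaussian discrepancy (Turner et al., 2020).

Fix such a $v$, with $m$ nonzero entries. Choose two disjoint sets of $p$ coordinates, where $p$ is even and $d/3\le p\le d/2$. Let $f_i,g_i$ be the restrictions of $x_i$ to them. Then $\sum_iv_if_ig_i^T$ is a block of $\Psi v$. Given the $g_i$, its rows are independent $\mathcal N(0,S/d)$ vectors, where $S=\sum_{v_i\ne0}g_ig_i^T$.

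The Wishart determinant $\det(dS)$ is a product of independent $\chi^2_{m-j}$ variables, $0\le j<p$. Also $\mathbb E(\chi_\nu^2)^{-p/2}=\prod_{l=1}^{p/2}(\nu-2l)^{-1}$ for $\nu>p$. Thus the density of the block is everywhere at most
$$(2\pi)^{-p^2/2}\,\mathbb E\det(S/d)^{-p/2}\le\Big(\frac{d^2}{2\pi(m-2p)}\Big)^{p^2/2}.$$
A ball of radius $\rho$ in $\mathbb R^{p^2}$ has volume at most $(2\pi e\rho^2/p^2)^{p^2/2}$. For large $d$ we have $m-2p\ge\alpha n/2$, and hence
$$\Pr\big(\|\Psi v\|\le3\tau\sqrt n\big)\le(162e\tau^2/\alpha)^{p^2/2}\le\tau^{p^2/2}\le e^{-ad^2\log d/144}.$$
A union bound over $3^n$ vectors proves (7), since $(\log3)/200<1/144$.

With probability $1-o(1)$, we also have $\max_i\|x_i\|\le2$ and, by Markov's inequality, $D\le\tau^4$. On these events we count the labelings with $\Phi Y=0$.

Let $B=\{i:\|x_i'-x_i\|>1\}$, so $|B|\le\tau^4n$. Let $E$ be $\Phi-\Psi$ with the columns in $B$ set to zero. Outside $B$ we have $\|\phi_i-\psi_i\|\le5\|x_i'-x_i\|$, so $\|E\|_F^2\le25\tau^4n$. Let $P$ project onto the right singular vectors of $E$ with singular value above $\tau$. Its rank is $r\le25\tau^2n$.

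The matrices $EPY$ lie in a ball of radius $5n$ and dimension $rk$. Partition it into at most $(1+20n)^{rk}=e^{o(n)}$ cells of diameter at most one. Group the labelings by their cell and their values on $B$. There are $e^{o(n)}$ groups.

If $Y$ and $\tilde Y$ are in the same group and $\Phi Y=\Phi\tilde Y=0$, then
$$\|\Psi(Y-\tilde Y)\|_F=\|E(Y-\tilde Y)\|_F\le1+2\tau\sqrt n\le3\tau\sqrt n.$$
Each column of $Y-\tilde Y$ is a $\{0,\pm1\}$ vector multiplied by $(1-1/k)^{-1/2}\ge1$. By (7), the two labelings differ in fewer than $k\alpha n$ places.

So at most $\exp(nh(k\alpha)+k\alpha n\log k+o(n))$ labelings satisfy $\Phi Y=0$. The set of such labelings is determined by $X'$ and contains $Z$. The exceptional events contribute $o(n)$ to the expected logarithm of its size. Letting $\alpha\downarrow0$ gives $H(Z\mid X')=o(n)$. ∎

### A.5 Above the threshold

Round each $x_i$ to the nearest point $\tilde x_i$ of $n^{-1}\mathbb Z^d$. Reserve the first $2d$ examples of each class. For the other $m=n/k-2d$ examples of class $c$, output $\tilde x_i$, and let $s_c$ and $S_c$ be the sums of $\tilde x_i$ and $\tilde x_i\tilde x_i^T$ over them. Put
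$$\Lambda=\max_c\|S_c\|,\qquad \Gamma=\Lambda I+\frac1{2d}\sum_cs_cs_c^T.$$
The matrix $\Gamma-S_c-s_cs_c^T/(2d)$ is positive semidefinite. Using its square root, write it as $2\sum_{j=1}^dv_{cj}v_{cj}^T$. Replace the reserved examples of class $c$ by the $2d$ vectors $-s_c/(2d)\pm v_{cj}$. Every class now has sum zero and outer products summing to $\Gamma$, so the edit is exact.

The rounded vectors have independent, symmetric sub-Gaussian coordinates of variance $\sigma^2\sim1/d$. Hence $\mathbb E\|s_c\|^2=O(n)$. The covariance estimation bound for $m\ge d$ sub-Gaussian samples (Vershynin, 2018, Theorem 4.7.1) gives
$$\mathbb E\|S_c-m\sigma^2I\|=O(\sigma^2\sqrt{md})=O(\sqrt{n/d}).$$
The replacement vectors of class $c$ have total squared norm $\operatorname{tr}(\Gamma-S_c)$, whose expectation is therefore $O(\sqrt{nd}+n/d)$. The reserved originals contribute $O(d)$ to the total squared edit, and rounding contributes $O(d/n)$. Dividing by $n\ge d^2$ gives expected distortion $O(d^{-1/2})$.

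The output is determined by the rounded dataset, which is independent of $Z$, together with the reserved indices and the pairs $(s_c,S_c)$. The indices have entropy $O(d\log n)$. The $O(d^2)$ entries of $ns_c$ and $n^2S_c$ are integers with second moments polynomial in $n$, so each has entropy $O(\log n)$. Thus $I(Z;X')=O(d^2\log n)$. ∎
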